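\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Uniform Convergence for the\\[4pt]
Janssen--Van Leeuwaarden--Zwart Erlang-C Bounds}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Janssen--Van Leeuwaarden--Zwart bounds on the delay probability of an $M/M/n$ queue with unit service rate, arrival rate $\lambda$ and $n=\lambda+\beta\sqrt{\lambda}$ servers. Zan, Hasenbein and Morton proved that both bounds converge to the Erlang-C formula as $\lambda\to\infty$, uniformly in $\beta>0$. We replace their argument with a few lines of algebra, which show that the bounds differ by at most $1/(6\lambda)$ for all $\lambda\ge1$ and $\beta>0$. We also give a short derivation of the bounds themselves, so that the whole proof rests only on calculus, the arithmetic--geometric mean inequality and Stirling's formula. As an application, we obtain an explicit optimality gap for multi-station staffing with a penalty on the probability of delay, when the arrival rates are at least one and possibly random.
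\end{abstract}

\section{Introduction}

This paper concerns the accuracy of an approximation used to staff large service systems. In an $M/M/n$ queue, the probability that a customer waits is given by the Erlang-C formula. Janssen, Van Leeuwaarden and Zwart \cite{jvlz11} enclose this formula between two explicit Gaussian expressions, known as the JVLZ bounds. The main theorem of Zan, Hasenbein and Morton \cite[Theorem 8]{zhm} says that, with $n=\lambda+\beta\sqrt\lambda$ servers, the error of each bound tends to zero uniformly in $\beta>0$ as the arrival rate $\lambda$ grows. Uniformity allows one to optimize a bound in place of the exact formula. Our contribution is a simpler proof of this theorem, which also gives the error estimate $1/(6\lambda)$ for $\lambda\ge1$ (see Theorem \ref{thm:main}).

The only earlier proof that we know is the one in \cite{zhm}. It takes the JVLZ bounds as given, writes their difference as a fraction, and estimates the numerator and the denominator separately over all $\beta$. This uses four lemmas, whose proofs involve an explicit maximization in $\beta$, two monotonicity calculations and an asymptotic expansion. We work instead with the \emph{ratio} of the bounds at a fixed $\beta$. The one factor that is unbounded in $\beta$ then cancels, and none of these lemmas is needed.

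The bounds go back to Janssen et al.\ \cite{jvlz08}, who bring the Poisson distribution into a quasi-Gaussian form and analyze an implicitly defined function related to the Lambert $W$ function. To leave no work inside a citation, we reprove the bounds in the Appendix. Neither the bounds nor the plan of that proof is new. The simplification there is that the inequality needed for the implicit function, once written in the original variable, reduces to the arithmetic--geometric mean inequality for three numbers. The change of variable is the one used by Temme \cite{temme} for the incomplete gamma function, and Harremo\"es and Tusn\'ady \cite{ht} make a similar pointwise comparison of gamma and normal densities.

Other uniform estimates concern the diffusion approximation of Halfin and Whitt \cite{hw}. Braverman et al.\ \cite{bdf} use Stein's method to bound its error by a constant times $\lambda^{-1/2}$, for $\lambda\ge1$ and all integers $n>\lambda$. Optimality gaps of asymptotic staffing rules are studied by Janssen et al.\ \cite{jvlz11}, Randhawa \cite{randhawa} and Sanders et al.\ \cite{sanders}.

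Section \ref{sec:background} states the bounds and proves the main theorem. Section \ref{sec:staffing} applies it to staffing. Throughout, $\phi$ and $\Phi$ denote the standard normal density and distribution function.

\section{Mathematical Background and Main Result}
\label{sec:background}

\subsection{The $M/M/n$ Queue}

Let the service rate be $1$ and the arrival rate be $\lambda$. As in \cite{zhm}, we allow any real number $n>\lambda$ of servers, by means of the continuous Erlang-C formula of Jagers and Van Doorn \cite{jvd}:
\begin{equation}
\label{eq:erlang}
\bar\alpha(n,\lambda)=\left[\lambda\int_0^\infty t\,e^{-\lambda t}(1+t)^{n-1}\,dt\right]^{-1}.
\end{equation}
For integer $n$ this is the stationary probability of waiting. Given $\beta>0$, put
\[
n=\lambda+\beta\sqrt\lambda,\qquad \rho=\frac{\lambda}{n},\qquad
\gamma=(1-\rho)\sqrt n,\qquad a=\sqrt{2n(\rho-1-\ln\rho)},
\]
and write $\tilde\alpha(\beta,\lambda)=\bar\alpha(n,\lambda)$. The JVLZ bounds are
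\begin{align}
UB(\beta,\lambda)&=\left[\rho+\gamma\left(\frac{\Phi(a)}{\phi(a)}+\frac{2}{3\sqrt n}\right)\right]^{-1},
\label{eq:UB}\\
LB(\beta,\lambda)&=\left[\rho+\gamma\left(\frac{\Phi(a)}{\phi(a)}+\frac{2}{3\sqrt n}
+\frac{1}{\phi(a)(12n-1)}\right)\right]^{-1}.
\label{eq:LB}
\end{align}
We omit the arguments $(\beta,\lambda)$ when they are fixed. The next result is proved in the Appendix.

\begin{theorem}[Janssen et al.\ \cite{jvlz11}]
\label{thm:jvlz}
For $\lambda\ge1$ and $\beta>0$, we have $LB\le\tilde\alpha\le UB$.
\end{theorem}

\subsection{Uniform Convergence}

The two limits in the following theorem are Theorem 8 of \cite{zhm}.

\begin{theorem}
\label{thm:main}
For $\lambda\ge1$ and $\beta>0$, we have $UB\le1$ and
\begin{equation}
\label{eq:gap}
UB-LB\;\le\;\frac{UB}{6n}\;\le\;\frac1{6\lambda}.
\end{equation}
Consequently,
\[
\lim_{\lambda\to\infty}\sup_{\beta>0}\,[\tilde\alpha(\beta,\lambda)-LB(\beta,\lambda)]
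=\lim_{\lambda\to\infty}\sup_{\beta>0}\,[UB(\beta,\lambda)-\tilde\alpha(\beta,\lambda)]=0.
\]
\end{theorem}

\begin{proof}
Let $r=\gamma/\phi(a)$. Since $\Phi(a)\ge1/2$, definitions \eqref{eq:UB} and \eqref{eq:LB} give
\begin{equation}
\label{eq:two}
\frac1{LB}-\frac1{UB}=\frac{r}{12n-1}
\qquad\text{and}\qquad
\frac1{LB}\ge\frac r2+\frac{r}{12n-1}.
\end{equation}
Dividing the first relation by the second cancels $r$ and leaves
\[
1-\frac{LB}{UB}\le\frac{2}{12n+1}\le\frac1{6n}.
\]
Also $\Phi(a)\ge1/2>\phi(a)$, so $1/UB\ge\rho+\gamma=\rho+(1-\rho)\sqrt n\ge1$. This proves $UB\le1$ and \eqref{eq:gap}. By Theorem \ref{thm:jvlz}, both $\tilde\alpha-LB$ and $UB-\tilde\alpha$ therefore lie in $[0,1/(6\lambda)]$ for every $\beta>0$.
\end{proof}

The order $1/\lambda$ in \eqref{eq:gap} cannot be improved. For fixed $\beta>0$ and $\lambda\to\infty$ we have $\rho\to1$, $\gamma\to\beta$ and $a\to\beta$, so the identity in \eqref{eq:two} yields
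\[
\lambda\,(UB-LB)\longrightarrow
\frac{\beta}{12\,\phi(\beta)}\left[1+\frac{\beta\,\Phi(\beta)}{\phi(\beta)}\right]^{-2}>0.
\]

A reader comparing \eqref{eq:LB} with display (8) in the arXiv version of \cite{zhm} will find a misprint there: the term $1/(\phi(a)(12n-1))$ is added to the denominator $3\sqrt n$. The resulting expression $LB^*$ exceeds $UB$, and the proof in \cite{zhm} uses \eqref{eq:LB}. Uniform convergence holds for $LB^*$ as well, by the same division. Indeed, $0\le 1/UB-1/LB^*\le r/(12n-1)$, while $1/UB\ge r/2$ and $LB^*\le1$. Hence $0\le LB^*-UB\le2/(12n-1)$.

\section{Deterministic and Stochastic Arrival-rate Problems}
\label{sec:staffing}

We now apply Theorem \ref{thm:main} to the multi-station models of \cite{zhm} in which delay is penalized in the objective. There are $L$ stations, which operate independently given the arrival-rate vector $\Lambda=(\Lambda_1,\dots,\Lambda_L)$. Before observing $\Lambda$, the manager chooses a decision $z$ from a set $Z$. It has a finite cost $c(z)$ and assigns $n_i(z)$ servers to station $i$.

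Let $A_i(z)$ be the delay probability \eqref{eq:erlang} and $U_i(z)$ the bound \eqref{eq:UB}, both for $n_i(z)$ servers and arrival rate $\Lambda_i$. If $n_i(z)\le\Lambda_i$, the station is unstable and we set $A_i(z)=U_i(z)=1$. For a penalty $\delta>0$, the exact and approximate objectives are
\begin{align*}
f(z)&=c(z)+\delta\,\mathbb E\Big[1-\prod_{i=1}^L\big(1-A_i(z)\big)\Big],\\
g(z)&=c(z)+\delta\,\mathbb E\Big[1-\prod_{i=1}^L\big(1-U_i(z)\big)\Big].
\end{align*}

\begin{corollary}
\label{cor:staffing}
Let $\lambda_{\min}\ge1$ be a constant such that $\Lambda_i\ge\lambda_{\min}$ almost surely for every $i$, and put $\Delta=\delta L/(6\lambda_{\min})$. Then $0\le g(z)-f(z)\le\Delta$ for all $z\in Z$. Every minimizer $z^G$ of $g$ satisfies $f(z^G)-\inf_Z f\le\Delta$.
\end{corollary}

\begin{proof}
Theorems \ref{thm:jvlz} and \ref{thm:main} give $0\le A_i\le U_i\le1$ and $U_i-A_i\le1/(6\lambda_{\min})$. Replacing one factor at a time, we obtain
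\[
0\le\prod_{i=1}^L(1-A_i)-\prod_{i=1}^L(1-U_i)\le\sum_{i=1}^L(U_i-A_i)\le\frac{L}{6\lambda_{\min}}.
\]
Taking expectations proves the first claim. The second follows because $f(z^G)\le g(z^G)\le g(z)\le f(z)+\Delta$ for every $z\in Z$.
\end{proof}

In the scaling of \cite{zhm}, $\Lambda=m\Lambda^0$ with $m\to\infty$, where $\Lambda^0$ has positive components and takes finitely many values. The gap $\Delta$ is then $O(1/m)$. This gives a rate in Theorem 12 of \cite{zhm}, which treats deterministic arrival rates. It does the same for Theorem 18, which treats random rates, when the bound in each scenario is evaluated as above. We do not revisit the single-station constrained problems of that paper.

\begin{thebibliography}{99}

\bibitem{as}
M.~Abramowitz and I.~A. Stegun, editors.
\newblock {\em Handbook of Mathematical Functions}.
\newblock National Bureau of Standards, 1964.

\bibitem{bdf}
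A.~Braverman, J.~G. Dai, and J.~Feng.
\newblock Stein's method for steady-state diffusion approximations: An introduction through the Erlang-A and Erlang-C models.
\newblock {\em Stochastic Systems}, 6(2):301--366, 2016. arXiv:1512.09364.

\bibitem{hw}
S.~Halfin and W.~Whitt.
\newblock Heavy-traffic limits for queues with many exponential servers.
\newblock {\em Operations Research}, 29(3):567--588, 1981.

\bibitem{ht}
P.~Harremo\"es and G.~Tusn\'ady.
\newblock Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics.
\newblock arXiv:1202.1125, 2012.

\bibitem{jvd}
A.~A. Jagers and E.~A. Van~Doorn.
\newblock On the continued Erlang loss function.
\newblock {\em Operations Research Letters}, 5(1):43--46, 1986.

\bibitem{jvlz08}
A.~J. E.~M. Janssen, J.~S.~H. Van~Leeuwaarden, and B.~Zwart.
\newblock Gaussian expansions and bounds for the Poisson distribution applied to the Erlang B formula.
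\newblock {\em Advances in Applied Probability}, 40:122--143, 2008.

\bibitem{jvlz11}
A.~J. E.~M. Janssen, J.~S.~H. Van~Leeuwaarden, and B.~Zwart.
\newblock Refining square-root safety staffing by expanding Erlang C.
\newblock {\em Operations Research}, 59(6):1512--1522, 2011.

\bibitem{randhawa}
R.~S. Randhawa.
\newblock Optimality gap of asymptotically-derived prescriptions with applications to queueing systems.
\newblock arXiv:1210.2706, 2012.

\bibitem{sanders}
J.~Sanders, S.~C. Borst, A.~J. E.~M. Janssen, and J.~S.~H. Van~Leeuwaarden.
\newblock Optimality gaps in asymptotic dimensioning of many-server systems.
\newblock arXiv:1511.01798, 2015.

\bibitem{temme}
N.~M. Temme.
\newblock The asymptotic expansion of the incomplete gamma functions.
\newblock {\em SIAM Journal on Mathematical Analysis}, 10(4):757--766, 1979.

\bibitem{zhm}
J.~Zan, J.~J. Hasenbein, and D.~Morton.
\newblock Staffing large service systems under arrival-rate uncertainty.
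\newblock arXiv:1304.6701, 2013.
\newblock Journal version in {\em Queueing Systems}, 2014, doi:10.1007/s11134-014-9406-x. Our numbering and comparisons refer to the arXiv version.

\end{thebibliography}

\section*{Appendix}

We prove Theorem \ref{thm:jvlz}. The only result we quote is Stirling's inequality \cite[6.1.38]{as}:
\begin{equation}
\label{eq:stirling}
\Gamma(n+1)\le\sqrt{2\pi n}\,(n/e)^n\,e^{1/(12n)}\qquad\text{for all real } n>0.
\end{equation}
For $x>0$ define
\[
s(x)=\operatorname{sgn}(x-1)\sqrt{2(x-1-\ln x)}.
\]
This function is continuous, with $s(0+)=-\infty$, $s(\infty)=\infty$ and $\sqrt n\,s(\rho)=-a$. For $x\ne1$ its derivative is $s'(x)=(x-1)/(x\,s(x))$.

\begin{lemma}
\label{lem:amgm}
For all positive $x\ne1$, we have $\big(1+\tfrac23s(x)\big)s'(x)\le1$.
\end{lemma}

\begin{proof}
The arithmetic--geometric mean inequality for $x,1,1$ gives $(x+2)^3\ge27x$. Hence
\[
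\frac{d}{dx}\left[s(x)^2-\frac{9(x-1)^2}{(x+2)^2}\right]
=2(x-1)\left(\frac1x-\frac{27}{(x+2)^3}\right)
\]
has the sign of $x-1$. The expression in square brackets vanishes at $x=1$, so it is nonnegative. Thus $(x-1)/s(x)\le(x+2)/3$, and
\[
\big(1+\tfrac23s(x)\big)s'(x)=\frac{x-1}{x\,s(x)}+\frac{2(x-1)}{3x}
\le\frac{x+2}{3x}+\frac{2(x-1)}{3x}=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jvlz}]
Let
\[
w(x)=\sqrt n\,\phi\big(\sqrt n\,s(x)\big)=\sqrt{\frac n{2\pi}}\;x^ne^{n(1-x)}.
\]
Then $w(\rho)=\sqrt n\,\phi(a)$ and $n(1-\rho/x)w=n(1-\rho)w-\rho w'$. The substitution $x=\rho(1+t)$ in \eqref{eq:erlang} therefore gives
\begin{equation}
\label{eq:rep}
\frac1{\tilde\alpha}=\frac{n}{w(\rho)}\int_\rho^\infty\Big(1-\frac\rho x\Big)w(x)\,dx
=\rho+\frac{\gamma}{\phi(a)}\int_\rho^\infty w(x)\,dx.
\end{equation}
For $x>0$ define
\[
D(x)=\int_x^\infty w(y)\,dy-\Phi\big(-\sqrt n\,s(x)\big)-\frac{2}{3\sqrt n}\,\phi\big(\sqrt n\,s(x)\big).
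\]
Equation \eqref{eq:rep} says that $1/\tilde\alpha=1/UB+\gamma D(\rho)/\phi(a)$. By \eqref{eq:UB} and \eqref{eq:LB}, it remains to show that $0\le D(\rho)\le1/(12n-1)$.

The function $D$ is continuous, and Lemma \ref{lem:amgm} gives
\[
D'(x)=w(x)\Big[\big(1+\tfrac23s(x)\big)s'(x)-1\Big]\le0\qquad(x\ne1).
\]
So $D$ is nonincreasing, and $0=D(\infty)\le D(\rho)\le D(0+)$. Finally, by \eqref{eq:stirling} and the inequality $e^u\le1/(1-u)$ for $u<1$,
\[
D(0+)=\int_0^\infty w(y)\,dy-1=\frac{\Gamma(n+1)}{\sqrt{2\pi n}\,(n/e)^n}-1
\le e^{1/(12n)}-1\le\frac1{12n-1}.\qedhere
\]
\end{proof}

\end{document}
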